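# Robust One-bit Compressed Sensing on Manifolds With a Decoder That Reads Few Bits

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a decoder for dithered one-bit subgaussian measurements of signals on a $d$-dimensional manifold in the unit ball of $\mathbb R^D$. Suppose that the manifold has doubling dimension $O(d)$ and that pieces of a geometric multi-resolution analysis approximate it within Hausdorff distance $c\delta$. Allow analog noise of level $\sigma\le1$ and $E$ adversarial bit flips, and put $Q=1+\sigma/\delta$ and $W=Qd\log(e/\delta)+E$. With high probability, $O(W/\delta)$ measurements allow uniform recovery to accuracy $\delta$, and the decoder reads only $O(QW)$ of them. For $\sigma\le c\delta$ it runs in time $O(D\log(e/\delta)+DE/d)$, after signal-independent preprocessing that is exponential in $d$. For a flat disk with Rademacher measurements and Gaussian noise, the numbers of measurements and of bits read are both optimal, up to constants, at the confidence level we attain.**

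## I. Introduction

Let $\mathcal M\subset\mathcal B(\mathbf 0,R)\subset\mathbb R^D$ be a union of $d$-dimensional manifolds, known only through a Geometric Multi Resolution Analysis (GMRA) [2]. The task is to recover every $\mathbf x\in\mathcal M$ to accuracy $\delta\le R$ from a string $\mathbf y_c$ that differs in at most $E$ positions from
$$\mathbf y(\mathbf x)=\operatorname{sign}(\mathbf A\mathbf x+\boldsymbol\nu+\boldsymbol\tau).\tag{1}$$
Here $\mathbf A\in\mathbb R^{m\times D}$ is subgaussian, $\boldsymbol\nu$ is noise of level $\sigma$, and $\boldsymbol\tau$ is uniform on $[-\lambda,\lambda]^m$. Dirksen, Iwen, Krause-Solberg and Maly [1] gave two decoders. Their main guarantee [1, Theorem III.3] is robust, but it requires $m\gtrsim(R/\delta)^2d\log^2(eR/\delta)$ and inspects every plane of a GMRA level, typically about $\delta^{-d/2}$ planes. Their faster decoder is analyzed without noise and uses more measurements.

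We improve the main guarantee under its own hypotheses, and show that a decoder can ignore most of the bits. Suppose that $\mathcal M$ has doubling dimension $O(d)$, that pieces of the GMRA planes lie within Hausdorff distance $c\delta$ of $\mathcal M$, and that $\sigma\le R$. Put $Q=1+\sigma/\delta$ and $H=d\log(eR/\delta)$. With $\lambda\simeq R$, our decoder uses $m$ measurements and reads $n$ of them, where
$$m\simeq\frac R\delta\,(QH+E),\qquad n\lesssim Q\,(QH+E).\tag{2}$$
The measurements remain memoryless and non-adaptive. The decoder is deterministic, so the adversary knows which bits it will read.

If $\sigma\le c\delta$, the online time is $O(D\log(eR/\delta)+DE/d)$. For a smooth closed manifold with a tangent-plane GMRA, a variant runs in time $O(nD)$ for all $\sigma$ below a small multiple of the reach, with $E$ replaced by $E\sqrt{\log(eQ)}$ in (2). In the remaining cases the time is $2^{O(d)}nD$. These times rely on a stored $c\delta$-net and on tables of size exponential in $d$, which take more memory than the GMRA itself.

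For small noise, the value of $m$ in (2) was already known for Hamming distance minimization, which comes without an efficient algorithm [5, Theorem 1.5]. Projected gradient methods reach the rate $1/\delta$, up to logarithms, for sparse vectors and related star-shaped models [6], [7]. They read all bits and project onto the model in each iteration. The manifold decoders of [3], [4] minimize over all GMRA centers, and tree search is suggested only as a heuristic in [3, Remark 2.3]. Cover tree decoders for unquantized data [8], [9] have time bounds exponential in the dimension. A Hamming nearest neighbor structure [10] avoids this dependence, but it processes the whole string and only approximates the Hamming minimizer. Sublinear-time one-bit decoders such as [11] concern sparse vectors and specially designed matrices. We know of no earlier decoder for (1) on manifolds whose online cost is polynomial in $d$ and logarithmic in $1/\delta$.

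Several ideas are borrowed. Reading only hyperplanes near the current estimate is the principle of margin-based active learning [12], and it imitates the adaptive thresholds of [13]. Descent through local nets appears in [14], [17], backtracking against errors in [15], [16], and tables indexed by short bit strings in [10].

## II. Preliminaries

The rows $\mathbf a_i$ of $\mathbf A$ are i.i.d., symmetric, isotropic and $L$-subgaussian for some $L\ge1$, so that $\|\langle\mathbf a_i,\mathbf u\rangle\|_{L_p}\le L\sqrt p\,\|\mathbf u\|$ for $p\ge1$. Here $\|\cdot\|$ is the Euclidean norm. The $\nu_i$ are i.i.d. with $\mathbb E|\nu_i|\le\sigma$; they need not be centered or subgaussian. The objects $\mathbf A,\boldsymbol\nu,\boldsymbol\tau$ are independent. The decoder knows $\mathbf A,\boldsymbol\tau,L$ and $\sigma$, but not the law of the noise.

Constants $c,C$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on $L$ and are not optimized. We write $d_H$ for the Hamming distance and $d_I$ for its restriction to an index set $I$. For $S\subset\mathbb R^D$, let $\mathcal N(S,\rho)$ be the covering number with centers in $S$, let $S_\rho=(S-S)\cap\mathcal B(\mathbf 0,\rho)$, and let $\gamma(S)=\mathbb E\sup_{\mathbf u\in S}|\langle\mathbf g,\mathbf u\rangle|$ with $\mathbf g$ standard Gaussian. Arithmetic operations and memory accesses have unit cost.

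Level $j$ of a GMRA consists of $K_j\le C2^{dj}$ affine $d$-planes $P_{j,k}$, each with a center $\mathbf c_{j,k}$ and an orthonormal basis. Every $\mathbf x\in\mathcal M$ is within $C_{\mathbf x}2^{-2j}$ of one of these planes. No other axiom of [1, Definition II.1] is needed. Fix a nonempty closed set
$$U\subset U_j:=\bigcup_kP_{j,k}\cap\mathcal B(\mathbf 0,2R).$$
One may take $U=U_j$, or keep only the part of each plane near its center.

Fix $0<\delta\le R$, put $Q=1+\sigma/\delta$, and set
$$\alpha=\frac9{1024L^4},\qquad\varepsilon=\frac\alpha{80},\qquad M=\Big(\frac{180L^2}\varepsilon\Big)^2,\qquad\theta=\frac\alpha{16M}.$$
We always assume $\lambda\ge(2M/\varepsilon)(R+\sigma)$. Define radii and window sizes by
$$r_\ell=4R\,2^{-\ell},\qquad w_\ell=M\max\{r_\ell,\sigma/\varepsilon\}.$$
Let $\ell_f$ be the first level with $5r_\ell\le\delta$, so that $r_{\ell_f}>\delta/10$. Let $\ell_c$ be the last level in $\{1,\dots,\ell_f\}$ with $\sigma\le\varepsilon r_\ell$, and let $\ell_c=0$ if there is none.

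**Definition II.1** (Search structure). *Choose $Z_0\subset\dots\subset Z_{\ell_f}$, where $Z_\ell$ is a maximal subset of $U$ with pairwise distances exceeding $\varepsilon r_\ell$. For $\mathbf z\in Z_\ell$, let $\mathcal L_\ell(\mathbf z)=Z_\ell\cap\mathcal B(\mathbf z,12r_\ell)$, listed in a fixed order. Let $\kappa\ge d$ satisfy*
$$|Z_\ell\cap\mathcal B(\mathbf p,12r_\ell)|\le e^\kappa\quad\text{for all }\ell\text{ and all }\mathbf p\in\mathbb R^D.$$
*The structure is* flat *if, for all $\ell>\ell_c$ and $\mathbf z\in Z_\ell$, some GMRA plane $P(\mathbf z)$ through $\mathbf z$ is within $r_\ell/10$ of every point of $\mathcal L_\ell(\mathbf z)$.*

By a volume comparison in each plane, $\kappa=\log K_j+d\log(1+24/\varepsilon)$ is always a valid choice. Corollary III.7 gives conditions for $\kappa\lesssim d$.

Call $\mathbf x$ *admissible* if $\|\mathbf x\|\le R$ and $\operatorname{dist}(\mathbf x,U)\le\varepsilon\delta/10$. For such $\mathbf x$ and each $\ell\le\ell_f$ there is $\mathbf v_\ell\in Z_\ell$ with
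$$\|\mathbf v_\ell-\mathbf x\|\le2\varepsilon r_\ell,\qquad\mathbf v_\ell\in\mathcal L_\ell(\mathbf z)\ \text{ whenever }\ \|\mathbf z-\mathbf x\|\le10r_\ell.\tag{3}$$

For $\ell\ge1$ and $\mathbf z\in Z_\ell$, put $t_i=\langle\mathbf a_i,\mathbf z\rangle+\tau_i$. Call row $i$ *active* for $(\mathbf z,\ell)$ if $|\langle\mathbf a_i,\mathbf z\rangle|\le\lambda/2$ and $|t_i|\le w_\ell$. This does not depend on the signal or the noise.

**Lemma II.2.** *The event $G=\{|\langle\mathbf a_i,\mathbf z\rangle|\le\lambda/2\}$ satisfies $\Pr(G^c)\le1/M$, and row $i$ is active with probability at least $w_\ell/(2\lambda)$. Given that it is active, $\mathbf a_i,\nu_i,t_i$ are independent, $\mathbf a_i$ has its law conditioned on $G$, the law of $\nu_i$ is unchanged, and $t_i$ is uniform on $[-w_\ell,w_\ell]$.*

*Proof:* Chebyshev's inequality gives $\Pr(G^c)\le16R^2/\lambda^2\le1/M$. Since $w_\ell\le\lambda/2$, for each fixed $\mathbf a_i$ satisfying $G$ the variable $t_i$ is uniform on an interval of length $2\lambda$ containing $[-w_\ell,w_\ell]$. The remaining claims follow. ∎

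When analyzing the first few active rows of a block, we extend the block by fictitious independent rows. The selected rows are then i.i.d. with the law in Lemma II.2. We bound separately the probability that a fictitious row is needed.

## III. Main Results

On an active row,
$$y_i(\mathbf x)=\operatorname{sign}(\langle\mathbf a_i,\mathbf x-\mathbf z\rangle+\nu_i+t_i),$$
which is a measurement of the residual with dithering level $w_\ell$ in place of $\lambda$. Above the noise level, $O(\kappa)$ such bits suffice to halve the error. The adversary can ruin any one of these short tests, so we keep a stack of estimates and allow backtracking. Each test uses fresh rows, which forces the adversary to pay for every wrong move. Below the noise level we switch to longer tests based on averages.

The algorithm has a budget $W$ and uses the parameters
$$s=\lceil C_1\kappa\rceil,\quad T=\lceil C_2W/s\rceil,\quad n_\ell=\lceil C_3Ww_\ell/r_\ell\rceil,\quad m_0=\lceil C_4W\lambda/\delta\rceil.$$
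Only the first $m_0$ rows are used. Throughout we assume
$$m\ge m_0,\qquad W\ge C_5\,\kappa\,\big(Q+\log(eR/\delta)\big).\tag{4}$$
The constants $C_1,\dots,C_5$ are chosen sufficiently large, in this order. In particular, $s\le W$, $Ts\le(C_2+1)W$ and $T\ge20\ell_f$. Let $\operatorname{clip}_b$ denote the projection of $\mathbb R$ onto $[-b,b]$.

---

**Algorithm 1: Backtracking and refinement**

**I.** Fix a root $\mathbf z_0\in Z_0$. If $\ell_c=0$, set $\mathbf z=\mathbf z_0$ and go to step II. Otherwise form $T$ disjoint batches of $\lfloor m_0/T\rfloor$ rows, and start a stack with the root at height $0$. For $t=1,\dots,T$:

- Let $\mathbf z$ be the top entry, $h$ its height, and $\ell=\min\{h+1,\ell_c\}$. Let $I$ consist of the first $s$ rows of batch $t$ that are active for $(\mathbf z,\ell)$.
- If there are $s$ such rows and some $\mathbf v\in\mathcal L_\ell(\mathbf z)$ satisfies $d_I(\mathbf y_c,\operatorname{sign}(\mathbf A\mathbf v+\boldsymbol\tau))\le\theta s$, push the first such $\mathbf v$. Otherwise pop the top entry, unless $h=0$.

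Let $\mathbf z$ be a stack entry nearest to the coordinatewise median of the entries above the root. Take the root if there are none.

**II.** For $\ell=\ell_c+1,\dots,\ell_f$, let $I$ consist of the first $n_\ell$ rows that are active for $(\mathbf z,\ell)$; stop if there are too few. For unit vectors $\mathbf u$ put
$$S(\mathbf u)=\frac{w_\ell}{n_\ell}\sum_{i\in I}(\mathbf y_c)_i\,\psi(\langle\mathbf a_i,\mathbf u\rangle).$$
Update $\mathbf z$ by one of the following rules, using the same rule at all levels.

- *Rule (a).* Take $\psi=\operatorname{clip}_M$. Move to a point $\mathbf v\in\mathcal L_\ell(\mathbf z)$ minimizing the score $\|\mathbf v-\mathbf z\|^2-2\|\mathbf v-\mathbf z\|\,S\big(\frac{\mathbf v-\mathbf z}{\|\mathbf v-\mathbf z\|}\big)$, where $\mathbf z$ itself has score $0$.
- *Rule (b), for flat structures.* Take $\psi=\mathrm{id}$, so that $S(\mathbf u)=\langle\mathbf g,\mathbf u\rangle$ for a vector $\mathbf g$. Project $\mathbf g$ onto $V=P(\mathbf z)-\mathbf z$, and round its $d$ coordinates to the nearest multiples of $r_\ell/(5\sqrt d)$ to obtain $\mathbf p\in V$. Stop if $\|\mathbf p\|>11r_\ell$. Otherwise move to a point of $\mathcal L_\ell(\mathbf z)$ nearest to $\mathbf z+\mathbf p$.

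**Output** $\mathbf x^\#=\mathbf z$.

---

Set $\chi=1$ for rule (a) and $\chi=\sqrt{\log(eQ)}$ for rule (b). In both cases $1\le\chi\le Q\le\lambda/\delta$. We first analyze the two steps for a fixed signal.

**Lemma III.1.** *Fix an admissible $\mathbf x$. With probability at least $1-e^{-2W}$, for every $\mathbf y_c$ with $d_H(\mathbf y_c,\mathbf y(\mathbf x))\le3W$, step I returns $\mathbf z\in Z_{\ell_c}$ with $\|\mathbf z-\mathbf x\|\le5r_{\ell_c}$.*

*Proof:* Since $\|\mathbf z_0-\mathbf x\|\le3R\le r_0$, we may assume $\ell_c\ge1$.

*One row.* Fix $1\le\ell\le\ell_c$, $\mathbf z\in Z_\ell$ and $\mathbf v\in\mathcal L_\ell(\mathbf z)$. Write $r=r_\ell$ and $w=w_\ell=Mr$, and put
$$b=\langle\mathbf a_i,\mathbf v-\mathbf z\rangle,\qquad\xi=\langle\mathbf a_i,\mathbf x-\mathbf v\rangle+\nu_i.$$
On an active row, let $\pi(\mathbf v)$ be the probability that the true bit $\operatorname{sign}(b+\xi+t_i)$ differs from the predicted bit $\operatorname{sign}(b+t_i)$. They differ when $t_i$ lies between $-b$ and $-b-\xi$. If $\|\mathbf v-\mathbf x\|\le2\varepsilon r$, then
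$$\pi(\mathbf v)\le\frac{\mathbb E[\,|\xi|\mid G]}{2w}\le\frac{2\|\mathbf x-\mathbf v\|+\sigma}{2w}\le\frac{5\varepsilon}{2M}=\frac\theta2.$$

If $\|\mathbf v-\mathbf x\|>r$, the Paley–Zygmund inequality gives $\Pr(|\langle\mathbf a_i,\mathbf x-\mathbf v\rangle|\ge r/2)\ge4\alpha$. The events $G^c$, $\{|b|>w/2\}$ and $\{|\nu_i|>r/4\}$ have probabilities at most $1/M$, $576/M^2$ and $4\varepsilon$, each at most $\alpha$. Thus, given $G$, we have $|\xi|\ge r/4$ and $|b|\le w/2$ with probability at least $\alpha$. Consequently
$$\pi(\mathbf v)\ge\alpha r/(8w)=2\theta.$$
This bound holds however far $\mathbf x$ is from $\mathbf z$.

*One batch.* Call batch $t$ *reliable* for $(\mathbf z,\ell)$ if it has $s$ active rows and, for every $\mathbf v\in\mathcal L_\ell(\mathbf z)$,
$$d_I(\mathbf y(\mathbf x),\operatorname{sign}(\mathbf A\mathbf v+\boldsymbol\tau))\ \begin{cases}\le3\theta s/4&\text{if }\|\mathbf v-\mathbf x\|\le2\varepsilon r,\\ \ge3\theta s/2&\text{if }\|\mathbf v-\mathbf x\|>r.\end{cases}$$
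The expected number of active rows is at least $\lfloor m_0/T\rfloor\delta/(20\lambda)$, which exceeds $2s$ for large $C_4$. By the Chernoff and Hoeffding inequalities, the batch is unreliable with probability at most
$$e^{-s/4}+e^\kappa e^{-\theta^2s/8}\le e^{-\theta^2s/16}.$$

*All paths.* The actual path depends on the adversary, who sees all batches. However, there are at most $(e^\kappa+1)^T$ sequences of moves. A fixed sequence determines the pair $(\mathbf z,\ell)$ at every time, and along it the reliability events are independent. The probability that some sequence meets at least $T/40$ unreliable batches is therefore at most
$$(e^\kappa+1)^T\,2^T\,e^{-\theta^2sT/640}\le e^{-\theta^2sT/1280}\le e^{-2W},$$
for large $C_1$ and $C_2$. Assume that this does not happen, and fix any allowed $\mathbf y_c$.

Call a move *honest* if its batch is reliable and contains at most $\theta s/4$ flips. The batches are disjoint, so at most $12W/(\theta s)\le T/40$ of them contain more flips. Hence at most $T/20$ moves are dishonest. In an honest move, all list points within $2\varepsilon r_\ell$ of $\mathbf x$ pass the test, and no point farther than $r_\ell$ passes it.

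*The stack.* Call an entry of height $h$ *good* if it is within $r_{\min\{h,\ell_c\}}$ of $\mathbf x$, and *bad* otherwise. The root is good. Let $\Psi$ be the number of good entries minus the number of bad entries above the root.

If the top is good, it is within $2r_\ell$ of $\mathbf x$, so by (3) an honest move pushes a good entry. If the top is bad, an honest move either pushes a good entry or pops a bad one. Thus honest moves increase $\Psi$ by one, while other moves decrease it by at most one. At the end, $\Psi\ge0.9T$.

Discarding the heights below $\ell_c\le T/20$ leaves a family $\Gamma$ of at least $0.85T$ entries within $r_{\ell_c}$ of $\mathbf x$. There are at most $T$ entries above the root; let $\boldsymbol\mu$ be their coordinatewise median. In each coordinate $k$, at least $|\Gamma|-T/2\ge|\Gamma|/3$ members $\mathbf v$ of $\Gamma$ satisfy $|v_k-x_k|\ge|\mu_k-x_k|$. Summing squares over $k$ and $\mathbf v$ gives $\|\boldsymbol\mu-\mathbf x\|^2\le3r_{\ell_c}^2$. The entry nearest to $\boldsymbol\mu$ is therefore within $(1+2\sqrt3)r_{\ell_c}\le5r_{\ell_c}$ of $\mathbf x$. ∎

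**Lemma III.2.** *Fix an admissible $\mathbf x$, and assume flatness if rule (b) is used. With probability at least $1-e^{-2W/Q}$, the following holds for every $\mathbf y_c$ with $d_H(\mathbf y_c,\mathbf y(\mathbf x))\le3W/\chi$: if step II starts from any $\mathbf z\in Z_{\ell_c}$ within $5r_{\ell_c}$ of $\mathbf x$, then $\|\mathbf x^\#-\mathbf x\|\le\delta$.*

*Proof:* The claim is immediate if $\ell_c=\ell_f$. Otherwise fix $\ell>\ell_c$ and write $r=r_\ell$, $w=w_\ell=M\sigma/\varepsilon$ and $n=n_\ell$. Then
$$M\le w/r\le(10M/\varepsilon)\,Q\,2^{\ell-\ell_f}.\tag{5}$$
Fix a unit vector $\mathbf u$ and a point $\mathbf z\in Z_\ell$ such that $\mathbf h=\mathbf x-\mathbf z$ has norm at most $10r$.

*Bias.* On an active row, $\mathbb E[w\,y_i(\mathbf x)\mid\mathbf a_i,\nu_i]=\operatorname{clip}_w(\langle\mathbf a_i,\mathbf h\rangle+\nu_i)$. Given $G$, the row is symmetric and independent of the noise. As $\psi$ is odd, $\operatorname{clip}_w(\nu_i)\psi(\langle\mathbf a_i,\mathbf u\rangle)$ has conditional mean zero. Without flips, $S(\mathbf u)$ thus has mean $\mathbb EX/\Pr(G)$, where
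$$X=\big(\operatorname{clip}_w(\langle\mathbf a_i,\mathbf h\rangle+\nu_i)-\operatorname{clip}_w(\nu_i)\big)\,\psi(\langle\mathbf a_i,\mathbf u\rangle)\,\mathbf 1_G.$$
Let $Y=\langle\mathbf a_i,\mathbf h\rangle\langle\mathbf a_i,\mathbf u\rangle$. Then $|X|\le|Y|$, $\mathbb EY=\langle\mathbf h,\mathbf u\rangle$, $\mathbb E|Y|\le10r$ and $\|Y\|_{L_2}\le40L^2r$. Moreover, $X=Y$ on
$$G\cap\{|\nu_i|\le w/2\}\cap\{|\langle\mathbf a_i,\mathbf h\rangle|\le w/2\}\cap\{|\langle\mathbf a_i,\mathbf u\rangle|\le M\},$$
and each of these four events fails with probability at most $1/M$. By Cauchy–Schwarz,
$$\Big|\frac{\mathbb EX}{\Pr(G)}-\langle\mathbf h,\mathbf u\rangle\Big|\le\frac{160L^2r}{\sqrt M}+\frac{20r}M\le\varepsilon r.$$

*Fluctuation and flips.* Choose $b\le C\chi$ such that $\zeta_i=(|\psi(\langle\mathbf a_i,\mathbf u\rangle)|-b)_+$ satisfies $\mathbb E[\zeta_i\mid G]\le\varepsilon r/(4w)$. For rule (a), take $b=M$. For rule (b), the subgaussian tail and (5) allow $b=C\sqrt{\log(eQ)}$.

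Both $y_i(\mathbf x)\psi(\langle\mathbf a_i,\mathbf u\rangle)$ and $\zeta_i$ are bounded in modulus by $|\langle\mathbf a_i,\mathbf u\rangle|$, which is subgaussian given $G$. By Hoeffding's inequality, both of their averages over $I$ are within $\varepsilon r/(4w)$ of their means, except with probability $4e^{-cnr^2/w^2}$. Also $m_0w/(2\lambda)\ge2n$ for large $C_4$, so there are enough active rows except with probability $e^{-n/4}$.

On these events, any $3W/\chi$ flips change $S(\mathbf u)$ by at most
$$\frac{2w}n\Big(\frac{3Wb}\chi+\sum_{i\in I}\zeta_i\Big)\le\frac{Cr}{C_3}+\varepsilon r\le2\varepsilon r.$$
Using (5) and taking $C_3$ large, we conclude that
$$|S(\mathbf u)-\langle\mathbf h,\mathbf u\rangle|\le4\varepsilon r\quad\text{for all allowed }\mathbf y_c,\tag{6}$$
except with probability $5\exp(-3\cdot2^{\ell_f-\ell}W/Q)$.

*Union bound.* At each level there are at most $e^\kappa$ choices of $\mathbf z$. For rule (a), we require (6) for the at most $e^\kappa$ directions from $\mathbf z$ to its list. For rule (b), we require it on a $1/2$-net of the unit sphere of $V$, which has at most $5^d\le e^{2\kappa}$ points. Summing over levels, the total failure probability is at most $10e^{3\kappa-3W/Q}\le e^{-2W/Q}$, by (4).

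*Contraction.* Under rule (a), (6) shows that the score of each $\mathbf v$ is within $96\varepsilon r^2$ of $\|\mathbf v-\mathbf x\|^2-\|\mathbf h\|^2$. Comparing the minimizer with the point $\mathbf v_\ell$ of (3), its squared error is at most $(4\varepsilon^2+192\varepsilon)r^2\le r^2$.

Under rule (b), (6) shows that the projection of $\mathbf g-\mathbf h$ onto $V$ has norm at most $8\varepsilon r$. Flatness and (3) give $\operatorname{dist}(\mathbf h,V)\le2\varepsilon r+r/10$, and rounding costs at most $r/10$. Hence $\|\mathbf z+\mathbf p-\mathbf x\|\le r/4$. In particular $\|\mathbf p\|\le11r$, and the selected point has error at most $r/2+2\varepsilon r\le r$.

So each update turns an error of at most $10r_\ell$ into one of at most $r_\ell$. Since $5r_{\ell_c}=10r_{\ell_c+1}$, induction gives a final error of at most $r_{\ell_f}\le\delta$. ∎

To make these guarantees uniform, we treat the change from a signal to a nearby one as additional bit flips, as in [1], [5]. We use the following form of Talagrand's comparison inequality [18, Section 8.6].

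**Theorem III.3.** *Let $\mathbf X$ be a centered random vector with $\|\langle\mathbf X,\mathbf u\rangle\|_{L_p}\le B\sqrt p\,\|\mathbf u\|$ for all $\mathbf u$ and $p\ge1$. If $S\subset\mathcal B(\mathbf 0,\rho)$ and $t\ge0$, then $\sup_{\mathbf u\in S}|\langle\mathbf X,\mathbf u\rangle|\le CB(\gamma(S)+\rho t)$ with probability at least $1-2e^{-t^2}$.*

Our main result is the following.

**Theorem III.4.** *There are constants $c,C$ depending only on $L$ with the following property. Let $0<\delta\le R$ and $\lambda\ge C(R+\sigma)$, and let $\mathcal X$ be any set of admissible signals. Use rule (a), or rule (b) if the search structure is flat. Suppose that $0<\rho\le c\delta/(\chi\sqrt{\log(e\lambda/\delta)})$ and*
$$W\ge\chi E+C\Big(\kappa\big(Q+\log\tfrac{eR}\delta\big)+Q\log\mathcal N(\mathcal X,\rho)+\frac{\chi^3\gamma^2(\mathcal X_\rho)}{\delta^2}\Big),\qquad m\ge C\,\frac\lambda\delta\,W.\tag{7}$$
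*Then, with probability at least $1-5e^{-W/Q}$, Algorithm 1 satisfies*
$$\|\mathbf x^\#-\mathbf x\|\le\delta$$
*for all $\mathbf x\in\mathcal X$ and all $\mathbf y_c$ with $d_H(\mathbf y_c,\mathbf y(\mathbf x))\le E$. It always reads at most $CQW$ bits of $\mathbf y_c$.*

*Given the search structure, signal-independent preprocessing in time and memory $e^{C\kappa}|Z_{\ell_f}|\,m_0D\log(eR/\delta)$ yields the following online times:*

- *$O(W+WD/\kappa)$ if $\sigma\le\varepsilon\delta/10$;*
- *$O(QWD)$ with rule (b);*
- *$O(e^\kappa QWD)$ with rule (a).*

*Proof:* Put $k=\lceil W/\chi\rceil\ge W/Q$ and $\omega=\lambda k/(e^3m_0)$. Then $\omega\gtrsim\delta/\chi$ and $\log(2em_0/k)\lesssim\log(e\lambda/\delta)$. Let $\mathcal X'\subset\mathcal X$ be a minimal $\rho$-net. By (7), $|\mathcal X'|\le e^{W/Q}$.

For fixed $\mathbf x'\in\mathcal X'$, a row satisfies
$$|\langle\mathbf a_i,\mathbf x'\rangle+\nu_i+\tau_i|\le\omega\tag{8}$$
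with probability at most $\omega/\lambda$. The probability that $k$ or more of the $m_0$ rows do so is at most $(em_0\omega/(\lambda k))^k=e^{-2k}$.

Next apply Theorem III.3 to each signed sum $\sum_{i\in I}\pm\mathbf a_i$ with $|I|=k$. Here $B\lesssim\sqrt k$, and there are at most $(2em_0/k)^k$ sums. Take $t^2=k\log(2em_0/k)+k$. Except with probability $2e^{-k}$, all such $I$ and all $\mathbf u\in\mathcal X_\rho$ satisfy
$$\sum_{i\in I}|\langle\mathbf a_i,\mathbf u\rangle|\le C\sqrt k\Big(\gamma(\mathcal X_\rho)+\rho\sqrt{k\log(e\lambda/\delta)}\Big)\le k\omega,$$
by (7) and the bound on $\rho$. For each $\mathbf u\in\mathcal X_\rho$, fewer than $k$ rows then have $|\langle\mathbf a_i,\mathbf u\rangle|>\omega$.

Intersect these events with those of Lemmas III.1 and III.2 for all $\mathbf x'\in\mathcal X'$. The total failure probability is at most
$$3|\mathcal X'|e^{-2W/Q}+2e^{-W/Q}\le5e^{-W/Q}.$$
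Given $\mathbf x\in\mathcal X$, choose $\mathbf x'\in\mathcal X'$ within $\rho$ of it. The $i$-th bits of $\mathbf x$ and $\mathbf x'$ agree unless (8) holds or $|\langle\mathbf a_i,\mathbf x-\mathbf x'\rangle|>\omega$. On the rows in use, therefore,
$$d_H(\mathbf y_c,\mathbf y(\mathbf x'))\le E+2(k-1)\le3W/\chi.$$
Both lemmas now apply to $\mathbf x'$. Their proofs bound $\|\mathbf x^\#-\mathbf x'\|$ by $(1+2\sqrt3)r_{\ell_f}$ if $\ell_c=\ell_f$, and by $r_{\ell_f}$ otherwise. Both bounds are at most $0.9\delta$. As $\rho\le\delta/10$, we get $\|\mathbf x^\#-\mathbf x\|\le\delta$.

The number of bits read is at most $Ts+\sum_{\ell>\ell_c}n_\ell\lesssim QW$, by (5).

It remains to describe the preprocessing. For each pair $(\mathbf z,\ell)$, compute $\mathbf A\mathbf z$ on the rows in use and store the index sets $I$. A move of step I depends only on $(\mathbf z,\ell,t)$ and on $s$ bits, so we store its outcomes in a binary tree of depth $s$. Filling the $T$ trees of one pair costs $O(T2^se^\kappa s)\le e^{C\kappa}W$. For rule (b), a volume bound shows that at most $C^d$ grid points have norm at most $11r_\ell$. We store their nearest list points in a trie indexed by the $d$ coordinates, at cost $e^{C\kappa}D$. There are at most $\ell_f|Z_{\ell_f}|$ pairs, which gives the preprocessing bound.

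Online, the walk costs $O(Ts)=O(W)$. The median and its nearest entry cost $O(TD)=O(WD/\kappa)$, using linear-time selection. Step II is empty if $\sigma\le\varepsilon\delta/10$. Otherwise level $\ell$ costs $O(e^\kappa n_\ell D)$ under rule (a) and $O((n_\ell+d)D)=O(n_\ell D)$ under rule (b). ∎

**Remark III.5.** *Up to the values of the constants, Theorem III.4 contains [1, Theorem III.3]. Under the hypotheses of that theorem, take $U=U_j$, $\mathcal X=\{\mathbf x\in\mathcal M:C_{\mathbf x}\le C^*\}$, $\rho\simeq\delta/\log(e\lambda/\delta)$ and $W\simeq m\delta/\lambda$. Then $\kappa\lesssim jd$ and $\log\mathcal N(\mathcal X,\rho)\lesssim d(j+\log(eR/\rho))$. Since $Q+\log(eR/\delta)\lesssim\lambda/\delta$, condition (7) follows.*

*The failure exponent improves from $m\delta^2/\lambda^2$ to $m\delta^2/(\lambda(\sigma+\delta))$. With rule (a), the logarithmic factors disappear from the conditions on $\lambda$, on the GMRA accuracy, and on the fraction of flipped bits, which may be as large as $c\delta/\lambda$.*

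**Remark III.6.** *The tables affect only the running time. Finding the active rows and evaluating the tests directly gives the same output in time $O((m_0\log(eQ)+e^\kappa QW)D)$, because step II has $O(\log(eQ))$ levels.*

We now derive (2). Say that $\mathcal M$ has doubling dimension at most $d_0$ if every ball of $\mathcal M$, in the Euclidean metric, is covered by $2^{d_0}$ such balls of half the radius.

**Corollary III.7.** *Let $\mathcal M\subset\mathcal B(\mathbf 0,R)$ have doubling dimension at most $d_0$, where $d_0\ge d$. Put $H=d_0\log(e\lambda/\delta)$.*

*(i) If $U$ is within Hausdorff distance $c\delta$ of $\mathcal M$, then Theorem III.4 applies to $\mathcal X=\mathcal M$ with $\kappa\simeq d_0$ and $W=C(QH+\chi E)$. The failure probability is at most $e^{-H}$, and $|Z_{\ell_f}|\le\mathcal N(\mathcal M,c\delta)$.*

*(ii) Let $\mathcal M$ be a smooth compact manifold without boundary and with reach at least $R_0$, where $R_0\le R$. Suppose that the centers form a $2^{-j}$-net in $\mathcal M$, that the $P_{j,k}$ are the tangent planes there, and that $2^{-2j}\le cR_0\delta$. Then $U=\bigcup_kP_{j,k}\cap\mathcal B(\mathbf c_{j,k},2^{-j})$ satisfies the hypothesis of (i). If also $\sigma\le cR_0$, the search structure is flat.*

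*Proof:* (i) Move the points of $Z_\ell\cap\mathcal B(\mathbf p,12r_\ell)$ into $\mathcal M$, each by at most $c\delta\le\varepsilon r_\ell/4$. The resulting set has diameter at most $25r_\ell$ and pairwise distances exceeding $\varepsilon r_\ell/2$. It therefore has at most $e^{Cd_0}$ points. Moving all of $Z_{\ell_f}$ in the same way gives $|Z_{\ell_f}|\le\mathcal N(\mathcal M,c\delta)$.

Take the largest permitted $\rho$. Doubling gives $\log\mathcal N(\mathcal M,t)\lesssim d_0\log(eR/t)$ for $t\le R$, so $\log\mathcal N(\mathcal M,\rho)\lesssim H$. Dudley's inequality gives $\gamma^2(\mathcal M_\rho)\lesssim\rho^2H$. Hence the last term in the condition on $W$ is $O(\chi H)=O(QH)$, and (7) holds for $m\ge CW\lambda/\delta$.

(ii) We use two standard facts. For $\mathbf p,\mathbf p'\in\mathcal M$, the distance from $\mathbf p'$ to the tangent plane at $\mathbf p$ is at most $\|\mathbf p'-\mathbf p\|^2/(2R_0)$ [19, Theorem 4.18]. Unit-speed geodesics have acceleration at most $1/R_0$ [20, Proposition 6.1]. The first fact puts $\mathcal M$ within $2^{-2j}/(2R_0)\le c\delta$ of $U$. The second, applied to geodesics leaving the centers, puts $U$ within the same distance of $\mathcal M$.

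Now let $\ell>\ell_c$, let $\mathbf z\in Z_\ell$ lie in the piece of $P_{j,k}$, and let $\mathbf v\in\mathcal L_\ell(\mathbf z)$. Apply the first fact to $\mathbf c_{j,k}$ and a point of $\mathcal M$ within $c\delta$ of $\mathbf v$. This gives
$$\operatorname{dist}(\mathbf v,P_{j,k})\le c\delta+\frac{(13r_\ell+2^{-j})^2}{2R_0}\le2c\delta+\frac{169r_\ell^2}{R_0}.$$
For small $c$ this is at most $r_\ell/10$, since $\delta<10r_\ell$ and $r_\ell<\sigma/\varepsilon\le cR_0/\varepsilon$. ∎

Finally, we prove lower bounds that hold regardless of preprocessing and running time.

**Theorem III.8.** *Let $\lambda\ge C\delta$, and let $\mathcal X$ contain points $\mathbf x,\mathbf x'$ with $2\delta<\|\mathbf x-\mathbf x'\|\le3\delta$. Consider a deterministic decoder that knows $(\mathbf A,\boldsymbol\tau)$ and adaptively reads at most $n$ bits. Suppose that with probability at least $1-\eta$, where $0<\eta\le1/16$, it recovers all signals in $\mathcal X$ to accuracy $\delta$ under all patterns of at most $E$ flips. Then:*

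*(i) $n\ge\log_2\mathcal N(\mathcal X,2\delta)$, $n>E$, and $m>\lambda E/(3\delta)$.*

*(ii) If $\nu_i\sim N(0,\sigma^2)$, then $m\gtrsim(\lambda/\delta)\,Q\log(1/\eta)$.*

*(iii) If moreover $|\langle\mathbf a_i,\mathbf x-\mathbf x'\rangle|\le3\delta$ almost surely, then $n\gtrsim(\sigma/\delta)^2\log(1/\eta)+(\sigma/\delta)E$.*

*Proof:* (i) On a successful draw, the at most $2^n$ possible outputs cover $\mathcal X$ within $\delta$. This gives the first bound. If $n\le E$, the adversary can make every bit that is read equal to $1$, so that $\mathbf x$ and $\mathbf x'$ give the same output. Lastly, $\mathbb E\,d_H(\mathbf y(\mathbf x),\mathbf y(\mathbf x'))\le3m\delta/(2\lambda)$. If $E\ge3m\delta/\lambda$, then with probability at least $1/2$ the adversary can turn one string into the other.

(ii) The decoder yields a test between $\mathbf x$ and $\mathbf x'$ with both error probabilities at most $\eta$. By Le Cam's inequality [21, Section 2.4], the two errors of any test sum to at least $\mathcal A^2/2$, where $\mathcal A=\int\sqrt{dP\,dP'}$ is the affinity of the two laws of the data. Thus $\mathcal A^2\le4\eta$.

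Put $p(t)=\Pr(t+\nu_i\ge0)$, $f=(\sqrt p,\sqrt{1-p})$ and $\Delta=\langle\mathbf a_i,\mathbf x-\mathbf x'\rangle$. The affinity $\mathcal A_1$ for one triple $(\mathbf a_i,\tau_i,y_i)$ satisfies
$$1-\mathcal A_1\le\frac1{4\lambda}\,\mathbb E\int_{\mathbb R}\|f(t+\Delta)-f(t)\|^2\,dt.$$
The integral is at most $2\int|p(t+\Delta)-p(t)|\,dt=2|\Delta|$. For $\sigma>0$ it is also at most $\Delta^2\int\|f'\|^2=C\Delta^2/\sigma$. Hence $1-\mathcal A_1\le C\delta/(\lambda Q)\le1/2$, and $\mathcal A_1^{2m}\le4\eta$ gives the claim.

(iii) Assume $\sigma>0$ and condition on $(\mathbf A,\boldsymbol\tau)$. The bits are then independent. Each is a function of a Gaussian variable whose means under the two signals differ by at most $3\delta$, so its two laws have affinity at least $e^{-9\delta^2/(8\sigma^2)}$. By induction on the decision tree, the two laws of the transcript have affinity at least $e^{-9n\delta^2/(8\sigma^2)}$. Averaging over $(\mathbf A,\boldsymbol\tau)$ and applying Le Cam's inequality gives $n\gtrsim(\sigma/\delta)^2\log(1/\eta)$.

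Now run the decoder on $\mathbf y(\mathbf x)$. Whether bit $i$ is read does not depend on $\nu_i$, and $y_i(\mathbf x)\ne y_i(\mathbf x')$ has conditional probability at most $2\delta/\sigma$. The expected number of read positions at which the two strings differ is thus at most $2n\delta/\sigma$. If $E\ge4n\delta/\sigma$, then with probability at least $1/2$ the adversary can alter $\mathbf y(\mathbf x')$ to produce the same transcript. Hence $n>\sigma E/(4\delta)$. ∎

**Remark III.9.** *For $\sigma\lesssim\delta$, part (i) shows that the number of bits read in Corollary III.7 is optimal whenever $\log\mathcal N(\mathcal M,2\delta)\simeq H$. For general $\sigma\le R$, take a $d$-dimensional disk of radius $R\ge4\delta$ in a coordinate subspace, Rademacher rows, Gaussian noise and $\lambda\simeq R$. Choose $\mathbf x-\mathbf x'$ along a coordinate axis and $\eta=e^{-H}$. Theorem III.8 then gives $m\gtrsim(R/\delta)(QH+E)$ and $n\gtrsim Q(QH+E)$, matching both parts of (2). We do not claim that the logarithm in the noise terms is necessary at constant failure probability.*
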